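# Learning belief networks with one independence test per pair and conditioning sets of optimal size

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Campos and Huete showed that, given a perfect ordering of $n$ variables, a dag-isomorphic model can be recovered from $\Theta(n^3)$ independence tests of order at most one and $O(n^2)$ further tests, whose order is kept low by a heuristic. We recover the network with exactly $\binom n2$ tests in total, under a weaker hypothesis, and prove that no test has order above $2b$. Here $b$ is, up to one unit, the largest block number of the moral graph of a node and its ancestors. It may be constant even when the treewidth, the degree and the connectivity are large. The number of tests is optimal, and so is the constant 2: order $(2-\varepsilon)b$ requires exponentially many tests in $b$. A similar lower bound, for orders below $b$, holds around every individual network. We also determine the cost of imposing a smaller order $q$. For fixed in-degree $d\ge2$ and $q\ge d$, the optimal number of tests is $\Theta(n^2+n^d/q^{2d-2})$.

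## 1. Introduction

A belief network describes a joint distribution through a directed acyclic graph (dag), whose missing arrows express conditional independences. One way of obtaining the graph from data is to test independences and discard the arrows that they rule out. The quality of such a method depends on how many tests it makes and on how many variables each test conditions on.

De Campos and Huete [3] studied this problem when an ordering of the variables is available. Their algorithm performs all the tests of order zero and one, and then settles each remaining arrow by conditioning on a minimum d-separating set of the current graph. They proved that it returns the perfect map of a dag-isomorphic model, but gave no bound on the order of the tests. They left two matters open: the sequence in which the arrows should be examined, and the weakening of dag-isomorphism.

In this paper we address both, and we identify the graph parameter that governs the order of the tests. The main result is Theorem 1, which recovers the network with one test per pair of variables and order at most $2b$. Theorems 3 and 4 show in what sense this is best possible. Theorems 2 and 5 give the number of tests needed when a lower order is imposed.

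Sections 1.1 and 1.2 fix the notation and review earlier work. Section 2 develops the algorithm, Section 3 gives the lower bounds, and Section 4 closes the paper. The proofs are collected in Appendix A.

### 1.1. Preliminaries

Let $V$ be a set of $n$ variables with a given ordering $\theta$, and let $\mathrm{Pred}(x)$ be the set of variables that precede $x$. All our dags are compatible with $\theta$. We write $\mathrm{Pa}(x)$ and $\mathrm{An}(x)$ for the parents and the proper ancestors of $x$, and $d$ for the maximum in-degree.

A *test* asks whether $I(x,y\mid S)$ holds, that is, whether the single variables $x$ and $y$ are independent given $S\subseteq V\setminus\{x,y\}$. Its *order* is $|S|$. As in the correctness result of [3], tests are answered without error. The unknown dag $G$ is assumed to satisfy two conditions.

- **(A1)** If $S$ d-separates $x$ and $y$ in $G$, then $I(x,y\mid S)$.
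- **(A2)** If $y\to x$ is an arrow of $G$ and $S\subseteq \mathrm{Pred}(x)\setminus\{y\}$, then $\neg I(x,y\mid S)$.

Condition (A1) holds for any I-map, and (A2) is a restricted form of adjacency faithfulness [12]. Both hold for a perfect map, but they also allow additional independences between non-adjacent variables.

The *moral graph* $G^m$ is the undirected graph in which each set $\{x\}\cup\mathrm{Pa}(x)$ is made a clique. We use the following criterion [9]. Let $D$ consist of $\{x,y\}\cup S$ and all the ancestors of these nodes. Then $S$ d-separates $x$ and $y$ if and only if it separates them in the moral graph of the induced dag $G[D]$. We denote by $\Gamma_x$ the moral graph of $G[\mathrm{An}(x)\cup\{x\}]$.

**Definition 1.1.** A set $T$ of nodes of an undirected graph $H$ is *$r$-inseparable* if, for every set $S$ of at most $r$ nodes, $T\setminus S$ lies within one component of $H-S$.

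This property passes to subsets of $T$ and to supergraphs of $H$.

**Definition 1.2.** $B_r=B_r(G)$ is the largest size of an $r$-inseparable set in any of the graphs $\Gamma_x$. The *ancestral block number* $b=b(G)$ is the least $r\ge0$ such that $B_r\le r+1$.

Note that $B_r$ does not increase with $r$. Inseparable sets come from structural graph theory [4], where a maximal $(k-1)$-inseparable set of at least $k$ nodes is called a $k$-block, and the block number is the largest $k$ for which one exists. The largest block number of the graphs $\Gamma_x$ is $b$ or $b+1$.

For comparison we use three parameters of $G^m$: its treewidth $\tau$, its maximum degree $\Delta$ (the size of the largest Markov blanket), and the maximum number $\kappa$ of internally disjoint paths of length at least two between two of its nodes.

### 1.2. Learning belief networks

When the ordering is known, there are two classical extremes. Conditioning on all the other predecessors takes $\binom n2$ tests, of order up to $n-2$ [15]. Trying all small conditioning sets, as PC [13] does, needs only order $d$, but may take $O(n^{d+2})$ tests. The algorithms of de Campos and Huete [3] and of Cheng et al. [5] seek a compromise by computing small separators in a provisional graph. The second makes $O(n^2)$ tests. We know of no nontrivial bound on the order for either.

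Most later work does not assume an ordering. Wienöbst and Liśkiewicz [17], who extend the low-order part of [3], and Kocaoglu [7] study what can be deduced from all the tests up to a fixed order. Mokhtarian et al. [11] use $O(n^2+nd^22^d)$ tests. Franquesa Monés et al. [6] use $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. Both of these bounds allow large conditioning sets. Talvitie and Parviainen [14] obtain order $O(\tau)$ with $n^{O(\tau)}$ tests.

The work closest to ours is that of Korhonen, Fomin and Parviainen [8] on Markov networks. They show that the pairwise connectivity $\kappa$ of the network is the least order that suffices when the number of tests is unlimited. They also construct networks that need $n^{\Omega(\kappa)}$ tests even when larger orders are allowed. We ask which order suffices for an ordered dag when the number of tests must be small. Our lower bounds use their idea of hiding a set that a conditioning set has to cover.

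## 2. A learning algorithm based on inseparable sets

### 2.1. Outline of the algorithm

As in [3], nodes are processed according to $\theta$, so that $G[\mathrm{Pred}(x)]$ is known when we look for $\mathrm{Pa}(x)$. We keep a set $K$ of confirmed parents and a disjoint set $U$ of undecided nodes, with

$$K\subseteq \mathrm{Pa}(x)\subseteq K\cup U. \tag{1}$$

A first pass finds the ancestors of $x$ and decides all the other predecessors. It takes the place of the cubic phase of [3]. (Learning ancestral relations before adjacencies is also the strategy of [6].) After that pass, the problem concerns a known undirected graph. We show that this graph contains either a node that one small test decides, or a large inseparable set.

### 2.2. Learning the ancestors

Start with $K=A=\emptyset$, and visit the nodes $y\in\mathrm{Pred}(x)$ from last to first. If $y\in A$, skip it. Otherwise test $I(x,y\mid \mathrm{Pa}(y))$. In case of dependence, add $y$ to $K$ and add $\{y\}\cup \mathrm{An}(y)$ to $A$.

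**Proposition 1.** *A test of this pass reports dependence if and only if $y\in\mathrm{Pa}(x)$. At the end, $A=\mathrm{An}(x)$, and the skipped nodes are exactly those of $A\setminus K$.*

Thus (1) holds with $U=A\setminus K$, and no node of $U$ has been tested yet. Moreover, $K$ is nonempty whenever $U$ is.

### 2.3. Removing and fixing arrows

Let $H$ be the moral graph of $G[A]$, with the current set $K$ completed to a clique. This graph is known, and it is a subgraph of $\Gamma_x$.

We say that a set $Z$ of nodes of $H$ *cuts off* $W\subseteq U$ if $Z\cap W=\emptyset$ and every path of $H$ from $W$ to $(U\cup K)\setminus W$ meets $Z$. The path may meet $Z$ at its last node.

**Proposition 2.** *Suppose that (1) holds and that $Z$ cuts off $W$. Let $y\in W$ and $Y\subseteq W\setminus\{y\}$.*

1. *If $y\in\mathrm{Pa}(x)$, then $\neg I(x,y\mid Z\cup Y)$.*
2. *If $\mathrm{Pa}(x)\cap W\subseteq Y$, then $I(x,y\mid Z\cup Y)$.*

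In particular, if $Z$ cuts off a single node $u$, the test $I(x,u\mid Z)$ tells us whether to remove or to fix $u\to x$.

### 2.4. Using cuts of minimum cardinality

A smallest set that cuts off $u$ is found by a maximum flow computation, much as in [1]. It may be large for a particular $u$. For instance, if $H$ is a star and all its nodes are undecided, cutting off the centre takes all the leaves. However, each leaf is cut off by the centre alone. So the relevant question is:

*What can prevent every undecided node from having a small cut?*

**Proposition 3.** *Let $H$ be an undirected graph, $K$ a clique with $|K|\le r$, and $U$ a nonempty set of nodes disjoint from $K$. At least one of the following holds.*

1. *Some $u\in U$ is cut off by at most $2r$ nodes.*
2. *Some $r$-inseparable set $W\subseteq U$, with $|W|\ge r+2$, is cut off by at most $r$ nodes.*

This is a rooted version of a theorem of Weißauer [16, Theorem 3], and our proof follows his. The rooting is needed because the node that we find must lie outside $K$. For our graph $H$ and $r=b$, the second alternative is impossible.

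### 2.5. Searching an inseparable set

If we insist on order $2r$ with $r<b$, we may have to decide a whole set $W$ that is cut off by some $Z$. Given a list $Y_0,Y_1,\dots$ of subsets of $W$, the following *search* does this.

Put $C=W$. For each $Y$ of the list in turn, test $I(x,y\mid Z\cup Y)$ for the nodes $y\in C\setminus Y$, one at a time. An independence deletes $y$ from $C$. At the first dependence, abandon $Y$ and pass to the next set. Stop as soon as $C\subseteq Y$. Finally, with $C$ held fixed, declare $y\in C$ a parent if and only if $\neg I(x,y\mid Z\cup(C\setminus\{y\}))$.

**Proposition 4.**

1. *If $\mathrm{Pa}(x)\cap W\subseteq Y_m$, the search finds $\mathrm{Pa}(x)\cap W$ with at most $|W|+m$ tests, of order at most $|Z|+\max_{i\le m}|Y_i|$.*
2. *If $|W|>r\ge1$, there is a list of sets of size at most $r$, starting with $Y_0=\emptyset$, with this property: for $1\le j\le r$, every $j$-subset of $W$ lies in some $Y_m$ with $m\le(10|W|/r)^j$.*

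### 2.6. The algorithm

Fig. 1 gives the complete procedure. Its parameter $r$ limits the order of the tests. With $r=\infty$ the ELSE branch is never used, and nothing has to be known in advance except $\theta$.

```
FOR each node x, following θ:
  1. Compute K and A (Section 2.2), and put U = A \ K.
  2. WHILE U is not empty:
       Find u in U and S cutting off u, with |S| minimum.
       IF |S| <= 2r:
          Test I(x,u|S); on dependence, add u to K.
          Delete u from U.
       ELSE:
          Take W, and Z cutting it off, as in Proposition 3(2).
          Search W with the list of Proposition 4(2).
          Add the parents found to K, and delete W from U.
  3. Output Pa(x) = K.
```

Fig. 1. The learning algorithm.

**Theorem 1.** *Under (A1) and (A2), the algorithm with $r=\infty$ recovers $G$ in polynomial time with exactly $\binom n2$ tests. Every test has order at most $\min\{2b,\tau,\Delta\}$.*

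**Theorem 2.** *Under (A1) and (A2), the algorithm with an integer $r\ge d\ge1$ recovers $G$ with tests of order at most $2r$. Their number is at most*

$$\binom n2+n\left(\frac{10B_r}{r}\right)^{d-1},$$

*and it is exactly $\binom n2$ if $B_r\le r+1$.*

The next result relates $b$ to more familiar quantities.

**Proposition 5.** *Let $h_r$ be the number of nodes of degree greater than $r$ in $G^m$. Then*

$$B_r\le\max\{r+1,h_r\},\qquad h_r\le \frac{nd(d+1)}{r+1},$$

$$d\le b\le\min\left\{\tau,\ \Delta,\ \kappa+1,\ \sqrt{nd(d+1)}\right\}.$$

The gap in the last inequality can be large. Take a square grid with arrows pointing right and down, and add two adjacent nodes that are parents of all the grid nodes. Then $\tau=\Omega(\sqrt n)$ and $\Delta,\kappa\ge n-2$. There is no d-separation of order zero or one, so the cubic phase of [3] removes nothing. But every grid node has degree at most 8 in $G^m$. Hence $b\le8$, and our algorithm never exceeds order 16.

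Choosing the candidate with the smallest separator is the heuristic used in the experiments of [3]. Our analysis also justifies it within their algorithm.

**Proposition 6.** *For a dag-isomorphic model and a perfect ordering, suppose that the algorithm of [3] always examines next an unfixed parent whose minimum d-separating set is smallest. Then its tests have order at most $\max\{1,2b\}$.*

## 3. Lower bounds

In this section tests are answered by d-separation, so the bounds hold already for dag-isomorphic models. Every dag is a perfect map of some discrete distribution [10].

The number of tests in Theorem 1 cannot be reduced by a deterministic algorithm. Indeed, only a test on the pair $\{x,y\}$ distinguishes the empty dag from the dag whose single arrow is $y\to x$.

To study the order, define the *cost at order $q$* of a family of dags as follows. It is the least $N$ such that some algorithm, making at most $N$ tests of order at most $q$, identifies each member with probability at least $1/2$. The algorithm may be adaptive and randomized, and it knows $\theta$ and the family. The cost is infinite if there is no such algorithm.

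A single dag has cost zero, so a lower bound for a given network has to concern the networks close to it. The following result shows that large inseparable sets are an obstacle wherever they occur.

**Theorem 3.** *Let $G$ be any dag, let $1\le j\le q$, and put $B=B_q(G)$.*

1. *If $B>q+d$, the dags obtained from $G$ by adding $j$ arrows with a common head have cost at order $q$ at least*
$$\frac1{11}\left(\frac{B-d-1}{q}\right)^j-\frac12 .$$
2. *If $B>q$, there is a family of dags, each obtained by appending to $G$ exactly $k\ge1$ childless nodes with $j+1$ parents each, whose cost at order $q$ is at least*
$$k\left(\frac1{11}\left(\frac{B-1}{q}\right)^j-\frac12\right).$$
*For $k=1$, its members have ancestral block number at most $b(G)+j+1$.*

If $q<b$, then $B_q\ge B_{b-1}\ge b+1$, so one additional node forces $(b/q)^j/11-1/2$ tests. Suppose that $q\le(1-\varepsilon)b$ for a fixed $\varepsilon>0$, and that $\log n\ll j\ll b$. Then this number is superpolynomial, whereas Theorem 1 learns the same family with one test per pair and order at most $(2+o(1))b$.

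The remaining factor 2 cannot be removed from Theorem 1, even by allowing many more tests.

**Theorem 4.** *Let $0<\varepsilon<1$, and let $b\ge8/\varepsilon$ and $n\ge3b$ be integers. The dags on $n$ nodes with ancestral block number at most $b$ have cost at least*

$$\frac1{30}\,e^{\varepsilon^2b/8}-\frac12$$

*at every order $q\le(2-\varepsilon)b$.*

Finally, Theorems 2 and 3 determine the worst case for sparse networks. Let $N(n,d,q)$ be the least number of tests of order at most $q$ with which a deterministic algorithm recovers every dag of in-degree at most $d$ on $n$ ordered nodes.

**Theorem 5.** *Let $2\le d\le q\le n-2$, and put $\rho=\frac nq\min\{1,\frac{d^2}q\}$. Then*

$$\max\left\{\binom n2,\ n\left(\frac{\rho}{4000}\right)^{d-1}\right\}\le N(n,d,q)\le\binom n2+n(90\rho)^{d-1}.$$

*For fixed $d$ this gives $N(n,d,q)=\Theta(n^2+n^d/q^{2d-2})$. In particular, $O(n^2)$ tests suffice if and only if $q=\Omega\big(n^{(d-2)/(2d-2)}\big)$.*

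For example, a quadratic number of tests is compatible with order 2 when $d=2$, but requires order $\Omega(n^{1/4})$ when $d=3$. Table 1 compares the guarantees.

Table 1. Learning with a known ordering

| Method | Number of tests | Guaranteed order |
|---|---|---|
| Conditioning on all predecessors [15] | $\binom n2$ | $n-2$ |
| Exhaustive search up to order $d$ [13] | $O(n^{d+2})$ | $d$ |
| De Campos and Huete [3] | $\Theta(n^3)$ | none given |
| Theorem 1 | $\binom n2$ | $\min\{2b,\tau,\Delta\}$ |
| Theorem 5, fixed $d\ge2$ | $\Theta(n^2+n^d/q^{2d-2})$ | any chosen $q\ge d$ |

## 4. Concluding remarks

Once the variables are ordered, the order needed for efficient learning is governed by the inseparable sets of the ancestral moral graphs. Order $2b$ permits one test per pair, and no smaller multiple of $b$ permits a polynomial number of tests in general. The algorithm needs only (A1) and (A2).

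All the results assume correct answers to the tests, and we have not studied finite samples. For an individual network our bounds on the order differ by a factor of about two, and it would be interesting to locate the exact threshold. The constants in Theorem 5 have not been optimized.

## Appendix A

We use Menger's theorem and the basic properties of tree decompositions. We also need the existence of lean tree decompositions, in the following form. It follows from the proof in [2], as observed in [4]. It is the one-bag case of [16, Theorem 8], with $k=r+1$.

**Fact.** *For every graph and every $r\ge0$ there is a tree decomposition such that adjacent bags share at most $r$ nodes, and any two sets of $r+1$ nodes contained in a common bag are joined by $r+1$ disjoint paths of the graph.* Paths with a single node are allowed.

**Proof of Proposition 1.** We show by induction that $K\subseteq\mathrm{Pa}(x)$, that $A$ consists of $K$ and its ancestors, and that every visited parent of $x$ is in $A$.

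Let $y\notin A$ be the node being visited. If $y$ is a parent of $x$, (A2) gives dependence. Suppose that it is not. If $y$ were an ancestor of $x$, it would be an ancestor of a parent of $x$ that has already been visited, and so it would be in $A$. Hence $x$ is not a descendant of $y$. It is not a parent of $y$ either, so $\mathrm{Pa}(y)$ d-separates them, and (A1) gives independence. The induction hypothesis is preserved in both cases.

At the end all the parents are in $A$, so $A=\mathrm{An}(x)$. A tested node either enters $K$ or is not an ancestor, and a skipped node belongs to $A\setminus K$. □

**Proof of Proposition 2.** Part 1 is (A2). For part 2, note that $\{y\}\cup Z\cup Y\subseteq\mathrm{An}(x)$. By the moral graph criterion and (A1), it suffices to show that every path from $y$ to $x$ in $\Gamma_x$ meets $Z\cup Y$.

The neighbours of $x$ in $\Gamma_x$ are its parents, so the path has a first node $p\in\mathrm{Pa}(x)$. Every edge of $\Gamma_x$ that is not in $H$ has both ends in $\mathrm{Pa}(x)\cup\{x\}$. Hence the segment from $y$ to $p$ is a path of $H$. If $p\in W$, then $p\in Y$. Otherwise $p\in(U\cup K)\setminus W$ by (1), and the segment meets $Z$. □

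**Lemma A.1.** *Let $K$ be a clique of a graph $H$, possibly empty, and let $U$ be a nonempty set disjoint from $K$. Every tree decomposition of $H$ has a bag $X$ containing sets $W$ and $Z$ such that:*

- *$\emptyset\ne W\subseteq U$, and $Z$ cuts off $W$;*
- *$Z$ is either $K$ or the intersection of two adjacent bags.*

*Moreover, each $u\in W$ is cut off by $(W\cup Z)\setminus\{u\}$.*

**Proof.** Root the tree at a bag containing $K$. For a node $v$, let $\mathrm{top}(v)$ be the bag nearest to the root that contains $v$. Let $X$ be a deepest bag of the form $\mathrm{top}(u)$ with $u\in U$, and put $W=\{u\in U:\mathrm{top}(u)=X\}$.

If $X$ is the root, then $W=U$ and we take $Z=K$. Otherwise let $Z$ be the intersection of $X$ with its parent bag. Let $R$ be the set of nodes that occur only in the subtree rooted at $X$. Then $R\cap Z=\emptyset$, and $R\cap(U\cup K)=W$ by the choice of $X$. A node outside $R$ with a neighbour in $R$ occurs both inside and outside the subtree, so it belongs to $Z$. Thus $Z$ cuts off $W$.

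Finally, a path from $u\in W$ to another node of $U\cup K$ either ends in $W\setminus\{u\}$ or meets $Z$. □

**Proof of Proposition 3.** Suppose that alternative 1 fails. Apply Lemma A.1 to the decomposition given by the Fact, obtaining $X$, $W$ and $Z$ with $|Z|\le r$. Since $(W\cup Z)\setminus\{u\}$ cuts off $u\in W$, we have $|W|-1+r\ge2r+1$. Hence $|W|\ge r+2$.

By Menger's theorem, each $u\in W$ has $2r+1$ paths to $(U\cup K)\setminus\{u\}$ that pairwise share only $u$. Each of them meets $(W\cup Z)\setminus\{u\}\subseteq X$. Truncating them gives $2r+1$ such paths ending at distinct nodes of $X$.

Let $|S|\le r$ and $u,v\in W\setminus S$. At least $r+1$ of the paths from $u$ avoid $S$, so the component of $u$ in $H-S$ contains $r+1$ nodes of $X$. The same holds for $v$. By the Fact, these two sets of nodes are joined by $r+1$ disjoint paths, and one of them avoids $S$. So $u$ and $v$ are in the same component, and $W$ is $r$-inseparable. □

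**Proof of Proposition 4.** (1) By Proposition 2(1), no parent is ever deleted from $C$. If $Y_m$ is reached, all its tests give independence by Proposition 2(2). Thus the search stops at some $Y_i$ with $i\le m$, and then $\mathrm{Pa}(x)\cap W\subseteq C\subseteq Y_i$. The final tests are correct by Proposition 2, applied with $Y=C\setminus\{y\}$.

Each node of $W$ accounts for one test, either the one that deletes it or its final test. Each remaining test causes a set to be abandoned, which happens at most $m$ times. Every conditioning set is contained in $Z\cup Y_i$ for some $i\le m$.

(2) We use the standard covering by unions of groups. Put $\sigma=|W|/r>1$. For $i=1,\dots,r$ in turn, divide $W$ into $g_i=\lceil |W|/\lfloor r/i\rfloor\rceil$ groups of size at most $\lfloor r/i\rfloor$, and append all the unions of $i$ groups to the list. These sets have size at most $r$, and every $i$-subset of $W$ lies in one of them.

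Since $r/(2i)\le\lfloor r/i\rfloor\le r/i$, we have $i<g_i\le3i\sigma$. So stage $i$ contributes $\binom{g_i}{i}\le(3e\sigma)^i$ sets, and $\sum_{i=1}^j(3e\sigma)^i\le(10\sigma)^j$. □

**Proof of Proposition 5.** A set $T$ that is $r$-inseparable in some $\Gamma_x$ is also $r$-inseparable in $G^m$. If some $u\in T$ has degree at most $r$, then $T$ consists of $u$ and neighbours of $u$, so $|T|\le r+1$. Otherwise $|T|\le h_r$. The graph $G^m$ has at most $n\binom{d+1}2$ edges, which gives the bound on $h_r$. Taking $r=\Delta$, and then $r+1=\lceil\sqrt{nd(d+1)}\,\rceil$, gives two of the upper bounds on $b$. (If $d=0$, then $b=0$.)

Let $T$ be $\tau$-inseparable. Apply Lemma A.1, with $U=T$ and $K=\emptyset$, to a decomposition of $G^m$ of width $\tau$. Some $u\in T$ is cut off by a set $S$ of at most $\tau$ nodes. Then $T\subseteq S\cup\{u\}$, and so $b\le\tau$.

By Menger's theorem, a $\kappa$-inseparable set is a clique of $G^m$. A clique has at most $\kappa+2$ nodes, so $B_{\kappa+1}\le\kappa+2$ and $b\le\kappa+1$.

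Lastly, $\{x\}\cup\mathrm{Pa}(x)$ is a clique of $\Gamma_x$. Hence $B_r\ge d+1$ for all $r$, and $b\ge d$. □

**Proof of Theorem 1.** By Propositions 1 and 2, (1) is maintained and each pair of nodes is decided correctly by exactly one test. Each decision takes at most $n$ maximum flow computations.

The tests of step 1 have order at most $d$, and $d\le b\le\min\{\tau,\Delta\}$ by Proposition 5. In step 2 we have $|K|\le d\le b$. Since $H\subseteq\Gamma_x$, it has no $b$-inseparable set of $b+2$ nodes. So Proposition 3, with $r=b$, gives a node of $U$ that is cut off by at most $2b$ nodes. Since $H\subseteq G^m$, Lemma A.1 gives one that is cut off by at most $\tau$ nodes. Also, every node of $U$ is cut off by its neighbours, of which there are at most $\Delta$. The algorithm chooses a smallest cut, so all three bounds apply. □

**Proof of Theorem 2.** As $|K|\le d\le r$, Proposition 3 shows that the ELSE branch can always be executed. The sets $W$ and $Z$ are found by inspecting $H$, without tests. Correctness and the bound on the order follow from Propositions 1, 2 and 4.

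In any search, $r+2\le|W|\le B_r$, so there is no search if $B_r\le r+1$. Otherwise put $a=10B_r/r\ge10$, and fix $x$. Beyond one test per node, a search on a set containing $j$ parents makes no tests if $j=0$, and at most $a^j$ tests if $j\ge1$.

The searched sets are disjoint, and step 1 has already found a parent outside them. So the values of $j$ add up to at most $d-1$. Since $a^i+a^j\le a^{i+j}$ for $i,j\ge1$, there are at most $a^{d-1}$ additional tests for $x$. □

**Proof of Proposition 6.** By the correctness results of [3], while $x$ is being processed the current graph agrees with $G$ on $\mathrm{Pred}(x)$, and the fixed and unfixed parents of $x$ form sets $K$ and $U$ satisfying (1). We exhibit some $u\in U$ that is d-separated from $x$ by at most $2b$ nodes in the graph $G^*$ obtained by deleting $u\to x$ from the current graph.

If $U\not\subseteq\mathrm{An}(x)$, take the last node $u$ of $U\setminus\mathrm{An}(x)$, where ancestors refer to $G$. It has no proper descendant in $U\cup K$. So $x$ is not a descendant of $u$ in $G^*$, and $\mathrm{Pa}(u)$ d-separates them. This set has at most $d\le b$ nodes.

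If $U\subseteq\mathrm{An}(x)$, Proposition 3 gives $u\in U$ cut off in $H$ by a set $S$ of at most $2b$ nodes. The edges of the moral graph of $G^*[\mathrm{An}(x)\cup\{x\}]$ that are not in $H$ have both ends in $(U\cup K\cup\{x\})\setminus\{u\}$. None of them touches the component of $u$ in $H-S$. Hence $S$ d-separates $u$ and $x$ in $G^*$. □

The lower bounds all rest on the next lemma.

**Lemma A.2.** *Let $x_1,\dots,x_k$ be distinct nodes of a dag $G_0$. Let $T$ be a set of $t$ nodes that, for every $i$, is contained in $\mathrm{An}(x_i)\setminus\mathrm{Pa}(x_i)$ and is $q$-inseparable in $\Gamma_{x_i}$. Let $1\le j\le s\le t$. For a tuple $J=(J_1,\dots,J_k)$ of $j$-subsets of $T$, let $G_J$ be obtained by adding all the arrows from $J_i$ to $x_i$, for each $i$.*

*Suppose that each test of order at most $q$ whose conditioning set contains more than $s$ nodes of $T$ has the same answer in all the dags $G_J$. Then their cost at order $q$ is at least $k\big((t/s)^j/11-1/2\big)$.*

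**Proof.** *Simulating a test.* All the dags $G_J$ have the same ancestor relation as $G_0$. Consider a test $I(u,v\mid S)$ with $|S|\le q$. Let $D$ consist of $\{u,v\}\cup S$ and the ancestors of these nodes. Let $\Lambda$ be the moral graph of $G_0[D]$ with $S$ deleted. If $T\subseteq S$, or if $D$ contains no $x_i$, the answer is the same as in $G_0$.

Otherwise the moral graph of $G_0[D]$ contains some $\Gamma_{x_i}$, so $T\setminus S$ lies in one component $C$ of $\Lambda$. For $x_i\in D$, put $F_i=(\{x_i\}\cup\mathrm{Pa}_{G_0}(x_i))\setminus S$. This set is empty or a clique of $\Lambda$. Passing to $G_J$ completes each $F_i\cup(J_i\setminus S)$ to a clique, and every new edge has an end in $C$. Hence another component $C'$ becomes joined to $C$ exactly when

$$J_i\not\subseteq S\quad\text{for some } i \text{ with } x_i\in D \text{ and } \emptyset\neq F_i\subseteq C'. \tag{2}$$

Components are not merged in any other way. So the answer is determined by whether (2) holds for the components of $u$ and of $v$.

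Now allow *questions* of the form "is $J_i\subseteq Y$?", where $Y\subseteq T$ and $|Y|\le s$, and let a positive reply also reveal $J_i$. A test with $|S\cap T|>s$ needs no question, by hypothesis. For any other test, we evaluate (2) by asking, with $Y=S\cap T$, about the relevant sets $J_i$ not yet revealed, stopping at the first negative reply. Thus $N$ tests are simulated with at most $2N$ negative and $k$ positive replies.

*Counting.* Suppose that an algorithm succeeds with $N$ tests. By averaging, we can fix its random choices so that it is correct for at least half of the $\binom tj^k$ tuples. Its simulation is a decision tree in which each question has at most one negative outcome and at most $\ell=\binom sj\ge1$ positive outcomes.

If every branch of such a tree has at most $a$ negative and $k$ positive outcomes, the tree has at most $\binom{a+k}k\ell^k$ leaves. This follows by induction from Pascal's rule. Each leaf is correct for at most one tuple, and $\ell/\binom tj\le(s/t)^j$. Therefore

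$$\frac12\le\binom{2N+k}{k}\left(\frac st\right)^{jk}\le\left(e\Big(\frac{2N}k+1\Big)\Big(\frac st\Big)^j\right)^k .$$

Taking $k$-th roots gives $2N/k+1\ge(t/s)^j/(2e)$. The result follows because $4e<11$. □

**Proof of Theorem 3.** Choose a node $z$ and a $q$-inseparable set $T'$ of size $B$ in $\Gamma_z$. We apply Lemma A.2 with $s=q$, for which its last hypothesis is vacuous.

For part 1, take $G_0=G$, $k=1$ and $x_1=z$. Let $T$ consist of $B-d-1$ nodes of $T'\setminus(\{z\}\cup\mathrm{Pa}(z))$.

For part 2, form $G_0$ by appending $x_1,\dots,x_k$, each with the single parent $z$. Let $T$ consist of $B-1$ nodes of $T'\setminus\{z\}$. The lemma applies because $\Gamma_z\subseteq\Gamma_{x_i}$.

It remains to bound $b(G_J)$ in part 2 when $k=1$. The graphs $\Gamma_y$ of the old nodes do not change. Deleting the $j+1$ nodes of $J_1\cup\{x_1\}$ from $\Gamma_{x_1}$ leaves a subgraph of $\Gamma_z$. So a $(b(G)+j+1)$-inseparable set of $\Gamma_{x_1}$ becomes $b(G)$-inseparable in $\Gamma_z$ once those nodes are removed. It therefore has at most $b(G)+j+2$ nodes. □

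**Proof of Theorem 4.** Put $j=\lfloor\varepsilon b/4\rfloor-1\ge1$ and $m=b-j-1\ge(1-\varepsilon/4)b$. Let $G_0$ consist of:

- a set $T$ of $m$ roots;
- nodes $z_1,\dots,z_m$, each with parent set $T$;
- nodes $y_1,\dots,y_m$, where the only parent of $y_i$ is $z_i$;
- a node $x$ with parents $y_1,\dots,y_m$;
- $n-3m-1$ isolated nodes.

For a $j$-subset $J\subseteq T$, let $G_J$ have the additional arrows from $J$ to $x$. In its moral graph, every node outside $T$ has degree at most $m+j+1=b$. Since $|T|\le b$, Proposition 5 gives $b(G_J)\le b$.

The set $T$ is a clique of $\Gamma_x$, so it is $q$-inseparable. Consider a test with conditioning set $S$, where $|S|\le q$. The moral edges due to $J$ join $T$ to $\{x,y_1,\dots,y_m\}$, and they appear only when $x$ belongs to the ancestral set of the test. If $S$ misses some pair $\{z_i,y_i\}$, the ends of any such edge outside $S$ are already connected through $z_i$ and $y_i$. In that case the answer does not depend on $J$.

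If $S$ meets all $m$ pairs, then

$$|S\cap T|\le(2-\varepsilon)b-m\le(1-\varepsilon/2)m,$$

because $(2-\varepsilon/2)(1-\varepsilon/4)\ge2-\varepsilon$. So Lemma A.2 applies with $k=1$, $t=m$ and $s=\lfloor(1-\varepsilon/2)m\rfloor$. Here $s\ge j$, since $(1-\varepsilon/2)m\ge3b/8$. As $j\ge\varepsilon b/4-2$, we obtain

$$(t/s)^j\ge e^{\varepsilon j/2}\ge e^{\varepsilon^2b/8-1}.$$

The claim follows from $11e<30$. □

**Proof of Theorem 5.** *Upper bound.* Suppose first that $q\ge2d$. Apply Theorem 2 with $r=\lfloor q/2\rfloor\ge q/3$. If $B_r\le r+1$, there are $\binom n2$ tests. Otherwise Proposition 5 gives

$$B_r\le\min\{n,\ 3nd^2/q\}\le3q\rho,$$

so $10B_r/r\le90\rho$.

If $d\le q<2d$, then $\rho=n/q$. After step 1, make a single search with $W=U$ and $Z=K$, listing all the subsets of $W$ by increasing size. By Proposition 4(1), the order is at most $|K|+|\mathrm{Pa}(x)\cap W|\le d$. Since $|\mathrm{Pa}(x)\cap W|\le d-1$, the number of additional tests for $x$ is at most

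$$\sum_{i=0}^{d-1}\binom ni\le\left(\frac{en}{d-1}\right)^{d-1}\le(4e\rho)^{d-1}.$$

*Lower bound.* The bound $\binom n2$ was shown at the start of Section 3. It implies the other bound when $\rho<4000$. So assume $\rho\ge4000$, which gives $q\le n/4000$. Put

$$w=\lfloor d/2\rfloor\ge d/3,\qquad g=\left\lfloor\frac{q\rho}{76w}\right\rfloor,\qquad m=gw .$$

We build a dag $G$ with a set $T$ of $m$ roots, divided into $g$ groups of size $w$. The roots are followed by a chain, in which each node has as parents the $w$ preceding chain nodes, or all of them if there are fewer. The chain consists of $\lfloor q/w\rfloor+1$ consecutive segments of $w+g$ nodes. In each segment, the node in position $w+i$ also has the $i$-th group as parents. The in-degree is at most $2w\le d$. All other nodes are ancestors of the last chain node $z$, so $\Gamma_z=G^m$.

We claim that $T$ is $q$-inseparable in $\Gamma_z$. If $|S|\le q$, some segment contains fewer than $w$ nodes of $S$. Every $w$ consecutive positions of that segment then contain a node outside $S$, so its nodes outside $S$ form a connected set. A root of the $i$-th group is adjacent in $G^m$ to the nodes in positions $i,\dots,i+w-1$, one of which is outside $S$. This proves the claim. Consequently, using $w+1\le q$,

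$$B_q(G)-1\ge m-1\ge\frac{q\rho}{76}-q\ge\frac{q\rho}{80}.$$

The number of nodes of $G$ is at most

$$m+\frac{2q}{w}(g+w)=m\left(1+\frac{2q}{w^2}\right)+2q\le19m\max\{1,q/d^2\}+2q\le\frac n4+2q\le\frac n2,$$

where we used $q\rho\max\{1,q/d^2\}=n$.

Apply Theorem 3(2) with $j=d-1$, appending $k\ge n/2$ nodes so that there are $n$ in total. All the resulting dags have in-degree at most $d$. With $\lambda=(\rho/80)^{d-1}\ge50$, we obtain

$$N(n,d,q)\ge\frac n2\left(\frac\lambda{11}-\frac12\right)\ge\frac{n\lambda}{44}\ge n\left(\frac\rho{4000}\right)^{d-1}.$$

For fixed $d$ we have $\rho=\Theta(n/q^2)$, which gives the last two assertions. □
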